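# A SHARP WIDTH THRESHOLD FOR LEARNING ANY CLASS FROM AMBIGUOUS LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner observes inputs with bags of at most $\ell$ candidate labels, one of them correct, and must predict lists that contain the correct label. We determine, for every hypothesis class on countable spaces, how long these lists must be as the desired error $\epsilon$ tends to zero. Exactly three behaviors occur. The necessary width is bounded, or it is infinite, or it equals
$$(1+o(1))\,\frac{a(\ell-1)}{4\epsilon}$$
for a positive integer $a$. This integer, the *petal number*, is a combinatorial invariant of the class and does not depend on $\ell$.

In the third case the transition is abrupt. Slightly below the threshold, no finite sample suffices at high confidence. Slightly above it, $\widetilde O(1/\epsilon)$ examples suffice, which is optimal up to logarithms. Previously the threshold was known only for the worst class of finite $\ell$-list DS dimension, and only up to constants.

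The classification also shows that a class learnable from bags of size two at some fixed width is learnable from bags of any size $\ell$ at width $O(\ell)$. The threshold learner adapts to the mean bag size and tolerates bags that omit the correct label.

## 1 INTRODUCTION

How long must a predicted list be when the training labels are ambiguous? With exact labels, accuracy plays little role: either one width permits arbitrarily small error, or no width permits any nontrivial guarantee. Ambiguity creates a further possibility. Suppose each target uses the label $0$ and one of $t$ private labels, and each bag displays $0$ with a random private label. The target takes its private label wherever that label is displayed. At an unseen input, each private label is then correct with probability $1/t^2$. For $t=2L$, a list of width $L$ errs with probability at least $1/(4L)$.

Anonymous (2026) introduced the model we study and discovered this obstruction. They proved that, among classes of finite $\ell$-list DS dimension, the worst-case width for error $\epsilon$ lies between $\ell^2/(64\epsilon)$ and $\lceil384\ell^2/\epsilon\rceil$. They also gave a sufficient condition for bounded width. These results leave the width of a given class undetermined. It could conceivably grow like $\log(1/\epsilon)$ or $\epsilon^{-1/2}$, or oscillate between different orders. We show that the example above, with groups of private labels in place of single ones, is the only source of growth.

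### 1.1 MAIN RESULTS

A sunflower consists of a central label and disjoint groups of further labels, called petals. A class shatters a sequence of sunflowers, one at each of several inputs, if for each $j$ it realizes all choices from the centers and the $j$th petals. The petal number $a(H)$ is the largest petal size for which this is possible with arbitrarily many petals and inputs. The list number $k(H)$ is the least width at which $H$ is learnable from exact labels.

Let $W_\ell(H,\epsilon)$ be the least width at which error $\epsilon$ is attainable from finitely many bags at every confidence. Theorem 6.1 states that, for every $\ell\ge2$, as $\epsilon\to0$,

$$
W_\ell(H,\epsilon)=
\begin{cases}
O(1), & k(H)<\infty,\ a(H)=0,\\[2pt]
(1+o(1))\,\dfrac{a(H)(\ell-1)}{4\epsilon}, & k(H)<\infty,\ a(H)\ge1,\\[6pt]
\infty, & k(H)=\infty.
\end{cases}
$$

Thus no intermediate growth rate occurs, and the leading constant takes only a discrete set of values. Every positive integer is the petal number of some class in the middle case.

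In that case, fix $0<\gamma<1$. At $1-\gamma$ times the threshold, no sample size suffices when $\epsilon+\delta<\gamma/2$, where $\delta$ is the failure probability. At $1+\gamma$ times the threshold, and for small $\epsilon$, it suffices to take

$$m=O_{H,\ell,\gamma}\!\left(\frac1\epsilon\log^2\frac1\epsilon\,\log\frac2\delta\right).$$

The upper bound comes from a finite-sample inequality that also covers bags omitting the target with an unknown probability $\rho_h$. With $a=a(H)$ and $k=k(H)$, Theorem 3.1 bounds the expected error at every sufficiently large width $L$ by

$$\rho_h+\frac{a(\mathbb E|B|-1)+\gamma+16k\ell\rho_h}{4L}+O\!\left(\frac{\log^2m}{m}\right).$$

Two consequences follow in Section 6. The worst-case width at finite $\ell$-list DS dimension is $(1+o(1))(\ell-1)^2/(4\epsilon)$. Also, a single width-$L$ learner with worst-case expected error below $1/(4L)$ on bags of size at most two implies arbitrarily small error on bags of size $\ell$, at width $2\ell L$. The constant $1/4$ is optimal.

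The main step covers $H$ on a sample by a small family of product sets that rarely form sunflowers which $H$ cannot shatter. These product sets then serve as experts in a prediction game, whose value we bound with the optimal leading constant. Our learners are not claimed to be computationally efficient.

### 1.2 Related work

The closest work is that of Anonymous (2026). We use three of its devices: enumerating decoders from observed bags, predicting after a random prefix of an expert game, and hiding a private label group in the lower bound. The petal number, the covering in Lemma 4.2, and the one-round bounds in Section 4.2 are the new ingredients. They yield a learner that matches the lower bound for each individual class.

Moses Charikar and Chirag Pabbaraju (Charikar & Pabbaraju, 2023) showed that the list DS dimensions govern learning from exact labels. The quantitative learner of Pabbaraju (2026) is the one learning theorem our proofs import. Discrete thresholds for exact-label boosting appear in Brukhim et al. (2023) and Bressan et al. (2024). The method of bounding corrections by counting shattered sets comes from Noga Alon, Steve Hanneke, Ron Holzman, and Shay Moran (Alon et al., 2022). Lunjia Hu and Charlotte Peale (Hu & Peale, 2023) studied simultaneous shattering by two classes. Sunflowers go back to Erdős & Rado (1960).

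**Demonstrations and tuples of hypotheses.** Joshi et al. (2026) learn from correct demonstrations by raising the weights of consistent hypotheses on which the learner errs, and our update does the same. Hanneke et al. (2026) characterize learning from demonstrations through intersections of boundedly many hypotheses, using a related counting rule. Their characterization assumes a bounded number of correct answers at each input. If lists are regarded as answers, that assumption fails on infinite alphabets, which are the only ones on which the width can diverge.

Section 2 introduces the model and the petal number. Section 3 states the upper bounds, and Section 4 proves them. Section 5 gives the lower bound, and Section 6 completes the classification. Appendices A and B treat the seed sample and the confidence.

## 2 THE MODEL AND PETAL NUMBER

We follow the model of Anonymous (2026). The sets $X$ and $Y$ are countable, $H\subseteq Y^X$ is nonempty, and $\ell\ge2$. A bag is a set $B\subseteq Y$ with $1\le|B|\le\ell$. A target $h\in H$ and a law $Q$ of pairs $(x,B)$ are fixed in advance. From $m$ independent pairs, a possibly randomized learner returns a function $M:X\to2^Y$ of width $L$, meaning $|M(x)|\le L$ everywhere. Put

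$$R_h(M)=Q\{h(x)\notin M(x)\},\qquad \rho_h=Q\{h(x)\notin B\}.$$

The law is *clean* for $h$ if $\rho_h=0$. Let $m_H^{(\ell,L)}(\epsilon,\delta)$ be the least $m$, possibly infinite, for which some learner has $\Pr\{R_h(M)>\epsilon\}\le\delta$ for all targets and clean laws. The class is *$(\ell,L)$-learnable* if this is finite for all $\epsilon,\delta\in(0,1)$. We study

$$W_\ell(H,\epsilon)=\min\{L\ge\ell:\ m_H^{(\ell,L)}(\epsilon,\delta)<\infty\text{ for every }\delta\in(0,1)\},$$

with $\min\varnothing=\infty$.

A trace on $x_1,\dots,x_n$ is a vector $(h(x_1),\dots,h(x_n))$ with $h\in H$. A $k$-list DS witness is a finite nonempty set of traces on distinct inputs in which each member has, at each coordinate, at least $k$ other members differing from it only there. The dimension $d_{k\mathrm{DS}}(H)$ is the supremum of the lengths $n$ of such witnesses. The list number $k(H)$ is the least $k\ge1$ with $d_{k\mathrm{DS}}(H)<\infty$, or infinity if there is none.

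For $a,t\ge1$, an *$(a,t)$-sunflower* $(c;P_1,\dots,P_t)$ consists of a label $c$ and pairwise disjoint $a$-element subsets $P_j$ of $Y\setminus\{c\}$. We say that $H$ *shatters* sunflowers $(c_i;P_{i,1},\dots,P_{i,t})$ at distinct inputs $x_1,\dots,x_n$ if

$$\text{every vector in }\prod_{i=1}^n\bigl(\{c_i\}\cup P_{i,j}\bigr)\text{ is a trace of }H,\qquad\text{for each }j\in[t]. \tag{1}$$

The $t$ products share their inputs and centers. Vectors that mix different petal indices are not required to be traces. Let $d_{a,t}(H)$ be the supremum of such $n$, or zero if there is none. It is nonincreasing in $a$ and $t$. The *petal number* is

$$a(H)=\sup\{a\ge1:\ d_{a,t}(H)=\infty\text{ for every }t\}, \tag{2}$$

with value zero if the set is empty. Each product in (1) is an $a$-list DS witness, so

$$d_{a,t}(H)\le d_{a\mathrm{DS}}(H),\qquad a(H)\le k(H)-1. \tag{3}$$

For example, let $\mathcal R_k$ consist of all functions $\mathbb N\to\mathbb N$ taking at most $k$ values, where $k\ge2$. Given a family of traces on more than $k$ inputs, choose one with the most distinct values and a coordinate whose value is repeated. Any neighbor at that coordinate must use one of the existing values, so there are at most $k-1$ neighbors. Hence $d_{k\mathrm{DS}}(\mathcal R_k)\le k$. The class shatters any fixed $(k-1,t)$-sunflower repeated on arbitrarily many inputs. Therefore $a(\mathcal R_k)=k-1$.

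In contrast, the class of all functions $\mathbb N\to[k]$ has list number $k$ and petal number zero. The list number therefore does not determine the petal number. All logarithms are natural.

## 3 LEARNING AT THE THRESHOLD WIDTH

Finiteness of one sunflower dimension controls the risk at all large widths.

**Theorem 3.1** (Risk at large width)**.** *Let $k,t\ge1$ and $0\le a<k$ be integers such that*

$$d=1+d_{k\mathrm{DS}}(H)+d_{a+1,t}(H)<\infty. \tag{4}$$

*For $0<\gamma<1$ there is a constant $C=C(k,\ell,t,\gamma)$ with the following property. For every $L\ge C$ and $m\ge2$, some width-$L$ learner using $m$ observations satisfies*

$$\mathbb E R_h(M)\le\rho_h+\frac{a(\mathbb E_Q|B|-1)+\gamma+16k\ell\rho_h}{4L}+\frac{Cd\log^2m}{m} \tag{5}$$

*for every $h\in H$ and every law $Q$, clean or not.*

**Corollary 3.2** (High confidence)**.** *Assume (4) with $1\le a<k$, and let $0<\gamma<1$. There is $C=C(k,\ell,t,\gamma)$ such that, for $0<\epsilon\le1/C$ and $0<\delta<1$,*

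$$L\ge(1+\gamma)\frac{a(\ell-1)}{4\epsilon}\quad\Longrightarrow\quad m_H^{(\ell,L)}(\epsilon,\delta)\le\frac{Cd}{\epsilon}\log^2\frac d\epsilon\,\log\frac2\delta .$$

**Theorem 3.3** (Bounded width)**.** *If $k(H)<\infty$ and $d_{1,t}(H)<\infty$, then $H$ is $(\ell,\ell t)$-learnable for every $\ell\ge2$.*

Section 4 proves both theorems. Appendix B proves the corollary.

### 3.1 The construction in outline

Each expert assigns a small label set to every input of a sample. At one input, let $S$ be the set assigned by a random expert and let $B$ be an independent random bag. A label $y$ matters only when it lies in both. This happens with probability $w_y\nu_y$, where $w_y=\Pr\{y\in S\}$ and $\nu_y=\Pr\{y\in B\}$. Listing the $L$ largest products leaves mass at most

$$\frac{(\sum_yw_y)(\sum_y\nu_y)}{4L}.$$

To sharpen this, we first put all labels with large $w_y$ on the list. There are only boundedly many. A bag that meets nearly every expert's set must contain one of them, so at most $\ell-1$ of its labels remain. If the experts' sets often retain more than $a$ labels, then $t$ independent experts form an $(a+1,t)$-sunflower with probability bounded away from zero.

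We therefore need experts that rarely form such sunflowers. An arbitrary cover of $H$ need not have this property, since its sets may contain superfluous labels. We cover $t$ hypotheses jointly, and then intersect the sets obtained for each hypothesis until little more can be removed.

An input at which sunflowers are likely still costs only $O(1/L)$. It is thus enough to confine sunflowers to a small constant fraction of the inputs. A constant number of intersections achieves this, which keeps the sample size nearly linear in $1/\epsilon$.

## 4 PROOF OF THE UPPER BOUNDS

Assume (4), and put $q=2k$ and $D=d_{a+1,t}(H)$. In the lemmas and proposition below, $C$ depends only on $k,\ell,t$. We say that sets $S_1,\dots,S_t$ *contain a sunflower* if some $(a+1,t)$-sunflower satisfies $\{c\}\cup P_j\subseteq S_j$ for every $j$.

A seed sample first reduces the labels under consideration. For a list function $O$, write

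$$V_h(O)=Q\{h(x)\in B,\ h(x)\notin O(x)\}.$$

**Lemma 4.1.** *From $n\ge2$ observations one can construct a finite nonempty family $\mathcal O$ of width-$q$ functions such that, for all $h$ and $Q$,*

$$\log|\mathcal O|\le Cd\log^2n,\qquad \mathbb E\min_{O\in\mathcal O}V_h(O)\le\frac{Cd\log^2n}{n}.$$

This is the decoder enumeration of Anonymous (2026). Appendix A gives a proof.

### 4.1 Boxes that rarely form sunflowers

Fix inputs $x_1,\dots,x_N$, with repetitions allowed and $N\ge2$. A *box* is a sequence $K=(K_1,\dots,K_N)$ of label sets of size at most $q$, possibly empty. It *retains* a pair $(h,O)\in H\times\mathcal O$ if $h(x_i)\in K_i$ whenever $h(x_i)\in O(x_i)$.

**Lemma 4.2.** *For $0<\theta\le1$ there is a finite family $\mathcal K$ of boxes with the following properties.*

1. *Every pair in $H\times\mathcal O$ is retained by some member of $\mathcal K$.*
2. *For all $K^1,\dots,K^t\in\mathcal K$, not necessarily distinct, the sets $K_i^1,\dots,K_i^t$ contain a sunflower for at most $\theta N+CD\log N$ indices $i$.*
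3. *$\log|\mathcal K|\le C\theta^{-1}(1+\log|\mathcal O|+D\log^2N)$.*

*Proof.* We first cover tuples of pairs, and then obtain one box for each pair.

**Counting witnesses.** Fix $O^1,\dots,O^t\in\mathcal O$. A state is a tuple $\mathbf H=(H_1,\dots,H_t)$ of subclasses of $H$. If all $H_j$ are nonempty, a witness for the state consists of a set $I\subseteq[N]$ and an $(a+1,t)$-sunflower $(c_u;P_{u,1},\dots,P_{u,t})$ for each $u\in I$, such that for every $j$:

- $\{c_u\}\cup P_{u,j}\subseteq O^j(x_u)$ for all $u\in I$;
- $H_j$ realizes every vector of $\prod_{u\in I}(\{c_u\}\cup P_{u,j})$.

The empty witness is allowed. A state with an empty subclass has no witnesses. For $1\le i\le N+1$, let $\Sigma_i(\mathbf H)$ count the witnesses with $I\subseteq\{i,\dots,N\}$.

Each factor in these products has at least two labels, so a witness cannot use two copies of one input. Hence $|I|\le D$. There are at most $q2^{qt}$ permitted sunflowers at each index, and so

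$$\Sigma_1(H,\dots,H)\le(1+Nq2^{qt})^D. \tag{6}$$

Put $\lambda=1/(qt+1)$, and consider a state with nonempty subclasses at index $i$. Let $\mathbf H[j,y]$ be obtained by restricting $H_j$ to its hypotheses with value $y$ at $x_i$. Define

$$E_i^j=\bigl\{y\in O^j(x_i):\ \Sigma_{i+1}(\mathbf H[j,y])>(1-\lambda)\Sigma_i(\mathbf H)\bigr\}. \tag{7}$$

We claim that $E_i^1,\dots,E_i^t$ contain no sunflower. Suppose they contain $(c;P_1,\dots,P_t)$, and let $\Omega$ be the set of witnesses counted by $\Sigma_i(\mathbf H)$. There are at most $qt$ pairs $(j,y)$ with $y\in\{c\}\cup P_j$. For each, the witnesses counted by $\Sigma_{i+1}(\mathbf H[j,y])$ form a subset $\Omega_{j,y}\subseteq\Omega$ whose complement has fewer than $\lambda|\Omega|$ elements. More than $(1-qt\lambda)|\Omega|=\lambda|\Omega|$ witnesses therefore belong to all these subsets.

Adjoining $(c;P_1,\dots,P_t)$ at index $i$ to any of these common witnesses gives a witness for $\mathbf H$, because every required value $y$ of $H_j$ at $x_i$ is compatible with every required choice at the later indices. Thus more than $\lambda|\Omega|$ members of $\Omega$ use index $i$. All of them lie outside each $\Omega_{j,y}$, a contradiction.

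**Covering a tuple.** Given $h^1,\dots,h^t\in H$, start from $(H,\dots,H)$ and process $i=1,\dots,N$. If no $j$ has $h^j(x_i)\in O^j(x_i)\setminus E_i^j$, output the sets (7) and keep the state. Otherwise make a *correction*: take the first such $j$, replace the state by $\mathbf H[j,h^j(x_i)]$, and output $O^1(x_i),\dots,O^t(x_i)$.

We always have $h^j\in H_j$, so the current witness count is at least one. It never increases, and each correction multiplies it by at most $1-\lambda$. By (6), the number of corrections is at most

$$J=\lfloor(qt+1)D\log(1+Nq2^{qt})\rfloor\le CD\log N.$$

The outputs form $t$ boxes, of which the $j$th retains $(h^j,O^j)$. They contain a sunflower at no more than $J$ indices. They are determined by $O^1,\dots,O^t$ and the list of correction triples $(i,j,y)$. Hence the family $\mathcal E$ of all boxes produced in this way, over all tuples of pairs, satisfies

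$$|\mathcal E|\le t\,|\mathcal O|^t(1+Nqt)^J. \tag{8}$$

**One box for each pair.** Given $(h,O)$, start with $K_i=O(x_i)$. While some $E\in\mathcal E$ retains $(h,O)$ and has $K_i\not\subseteq E_i$ at more than $\theta N/t$ indices, replace each $K_i$ by $K_i\cap E_i$. Each step preserves retention and removes more than $\theta N/t$ of the at most $qN$ original entries. There are therefore at most $qt/\theta$ steps.

Let $\mathcal K$ consist of the terminal boxes. Property 1 is immediate. Property 3 follows from (8) and $|\mathcal K|\le|\mathcal O|(1+|\mathcal E|)^{qt/\theta}$.

For property 2, let $K^j$ be terminal for $(h^j,O^j)$. Apply the tuple procedure to these $t$ pairs, obtaining $E^1,\dots,E^t\in\mathcal E$. Since $E^j$ retains $(h^j,O^j)$, terminality gives $K_i^j\subseteq E_i^j$ outside at most $\theta N/t$ indices. Outside at most $\theta N$ indices, all $t$ inclusions hold. There a sunflower can occur only at one of the at most $J$ corrections. □

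### 4.2 The value of one round

Let $w$ be a finitely supported distribution on label sets of size at most $q$. Write $\sigma(w)$ for the probability that $t$ independent draws from $w$ contain a sunflower.

Let $\varphi:[\ell]\to[0,\infty)$, $0\le\Lambda\le1$, and $A\ge0$. We call $(\varphi,\Lambda,A)$ a *one-round bound at width $L$* if, for every such $w$, there is a random list $M$ of size at most $L$ such that every bag $B$ satisfies

$$\Pr\{S\cap B\not\subseteq M\}\le\varphi(|B|)+\Lambda\Pr\{S\cap B=\varnothing\}+A\sigma(w). \tag{9}$$

Here $S\sim w$ is independent of $M$.

Only finitely many labels occur in the support of $w$. Inequality (9) depends on $M$ and $B$ only through those labels and $|B|$, so the finite minimax theorem applies. It therefore suffices to fix a finitely supported law for $B$, independent of $S$, and find a list satisfying (9) on average over $B$.

**Lemma 4.3.** *For $0<\beta<1$, put*

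$$g=\lfloor2q^3t/\beta^2\rfloor,\qquad A_0=q\ell\,(2q/\beta^2)^t.$$

*If $L'=L-g\ge q\ell$, then the following is a one-round bound at width $L$:*

$$\varphi(b)=\frac{a(b-1)+3q\ell^2\beta}{4L'},\qquad \Lambda=\frac{2q\ell}{4L'},\qquad A=\frac{A_0}{4L'}.$$

*Proof.* Fix the law of $B$, and write

$$w_y=\Pr\{y\in S\},\qquad \nu_y=\Pr\{y\in B\},\qquad \kappa=\Pr\{S\cap B=\varnothing\}.$$

We use two sets of frequent labels,

$$G=\{y:w_y\ge\beta\}\ \subseteq\ G'=\{y:w_y\ge\beta^2/(2q^2t)\}.$$

Since $\sum_yw_y\le q$, we have $|G|\le q/\beta$ and $|G'|\le g$.

Put $\xi=\Pr\{S\cap B\cap G=\varnothing\}$. Then

$$\xi\le\kappa+\sum_{y\notin G}w_y\nu_y\le\kappa+\beta\ell. \tag{10}$$

Each of $S$ and $B$ meets $G$ with probability at least $1-\xi$. In particular,

$$\sum_{y\notin G'}\nu_y\le\min\{\ell,\ \mathbb E|B|-1+\xi\}. \tag{11}$$

Next put $u=\Pr\{S\cap G\ne\varnothing,\ |S\setminus G'|>a\}$. We claim that

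$$u\le\beta+(2q/\beta^2)^t\sigma(w). \tag{12}$$

This is clear if $u\le\beta$. Otherwise some $c\in G$ satisfies $\Pr\{c\in S,\ |S\setminus G'|>a\}\ge\beta^2/q$. Draw $t$ sets in turn. The earlier draws contain at most $qt$ labels outside $G'$, and the next draw contains one of those labels with probability at most $\beta^2/(2q)$. With conditional probability at least $\beta^2/(2q)$, the next draw therefore contains $c$ and at least $a+1$ previously unseen labels outside $G'$. If this happens $t$ times, the draws contain a sunflower centered at $c$. Thus $\sigma(w)\ge(\beta^2/(2q))^t$, and the right side of (12) exceeds one.

Since $\Pr\{|S\setminus G'|>a\}\le\xi+u$, we have $\sum_{y\notin G'}w_y\le a+q(\xi+u)$. Combining this with (10)–(12) and $a\le q$ gives

$$
\begin{aligned}
\Bigl(\sum_{y\notin G'}w_y\Bigr)\Bigl(\sum_{y\notin G'}\nu_y\Bigr)
&\le a(\mathbb E|B|-1+\xi)+q\ell(\xi+u)\\
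&\le a(\mathbb E|B|-1)+3q\ell^2\beta+2q\ell\kappa+A_0\sigma(w).
\end{aligned}\tag{13}
$$

For $y\notin G'$, set $z_y=\sqrt{w_y\nu_y}$, and let $Z$ be their sum. Let $M$ consist of $G'$ and the $L'$ labels with the largest positive $z_y$, or all of them if there are fewer. If the selected values sum to $T$, every omitted value is at most $T/L'$. Hence

$$\Pr\{S\cap B\not\subseteq M\}\le\sum_{y\notin M}z_y^2\le\frac{T(Z-T)}{L'}\le\frac{Z^2}{4L'}.$$

This last estimate is familiar from sparse approximation (Gilbert et al., 2007). By Cauchy–Schwarz, $Z^2$ is at most the left side of (13). The averaged form of (9) follows. □

**Lemma 4.4.** *If $a=0$ and $0<\beta<1$, then $\varphi\equiv\ell\beta$, $\Lambda=1$, $A=\ell\beta^{-t}$ is a one-round bound at width $\ell t$.*

*Proof.* For each label $c$, choose a set $\Gamma_c\ni c$ of size at most $t$ minimizing

$$u_c=\Pr\{c\in S,\ S\not\subseteq\Gamma_c\}.$$

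Given $c$ and at most $t-1$ previously selected labels, a fresh draw contains $c$ and a new label with probability at least $u_c$. Hence $\sigma(w)\ge u_c^t$, which implies $u_c\le\beta+\beta^{-t}\sigma(w)$.

Fix the law of $B$, draw an independent copy $B'$, and let $M=\bigcup_{c\in B'}\Gamma_c$. If $S\not\subseteq M$, then either $S\cap B'=\varnothing$, or some $c\in B'$ has $c\in S$ and $S\not\subseteq\Gamma_c$. Therefore

$$\Pr\{S\not\subseteq M\}\le\Pr\{S\cap B=\varnothing\}+\ell\beta+\ell\beta^{-t}\sigma(w).$$

This proves the averaged form of (9). □

### 4.3 From one round to a learner

**Proposition 4.5.** *Let $(\varphi,\Lambda,A)$ be a one-round bound at width $L$. For $0<\eta\le1/2$, $0<\theta\le1$, and $n\ge2$, there is a width-$L$ learner using at most $3n$ observations such that, for all $h$ and $Q$,*

$$\mathbb ER_h(M)\le\rho_h+(1+\eta)\bigl[\mathbb E_Q\varphi(|B|)+2\Lambda\rho_h+2A\theta\bigr]+C\Bigl(A+\frac1{\eta\theta}\Bigr)\frac{d\log^2n}{n}. \tag{14}$$

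*Proof.* Construct $\mathcal O$ from $n$ seed observations by Lemma 4.1. We first analyze a sequential experiment on $N=2n$ further independent pairs $(X_u,B_u)$.

**The experiment.** Sort these pairs by a fixed enumeration of the inputs, breaking ties with independent continuous random tags. Let $\pi(u)$ be the sorted position of pair $u$. Conditional on the seed and the sorted sequence of pairs, $\pi$ is a uniform permutation. Construct $\mathcal K$ by Lemma 4.2, as a fixed function of $\mathcal O$ and the sorted inputs.

Give each box initial weight one. In round $u=1,\dots,n$, let $w_u$ be the law of $K_{\pi(u)}$ when $K$ is drawn in proportion to its weight. Let $M_u$ be the random list supplied by (9) for $w_u$. After seeing $B_u$, set

$$f_u(K)=\Pr_{M_u}\{K_{\pi(u)}\cap B_u\not\subseteq M_u\},\qquad o_u(K)=\mathbf 1\{K_{\pi(u)}\cap B_u=\varnothing\},$$

and multiply the weight of $K$ by $1+\eta f_u(K)-\eta\Lambda o_u(K)$.

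By (9), the total weight is multiplied by at most $1+\eta[\varphi(|B_u|)+A\sigma(w_u)]$. At most one of $f_u(K)$ and $o_u(K)$ is nonzero. Moreover, $\log(1+\eta f)\ge\eta f/(1+\eta)$ for $f\in[0,1]$, and $\log(1-\eta\Lambda)\ge-2\eta\Lambda$. Comparing one weight with the total gives, simultaneously for all $K\in\mathcal K$,

$$\sum_{u=1}^nf_u(K)\le(1+\eta)\left[\frac{\log|\mathcal K|}{\eta}+\sum_{u=1}^n\bigl(\varphi(|B_u|)+A\sigma(w_u)+2\Lambda o_u(K)\bigr)\right]. \tag{15}$$

Condition on the seed, the sorted pairs, and $\pi(1),\dots,\pi(u-1)$. The box weights are then fixed, while $\pi(u)$ is uniform on at least $n$ remaining positions. Applying property 2 of Lemma 4.2 to $t$ independent boxes drawn from these weights gives

$$\mathbb E\sigma(w_u)\le2\theta+\frac{CD\log(2n)}{n}. \tag{16}$$

**Comparison with the target.** Let $O^*\in\mathcal O$ minimize $V_h$, and let $K^*\in\mathcal K$ retain $(h,O^*)$. Both are used only in the analysis. Put

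$$e_u=\mathbf 1\{h(X_u)\notin B_u\cap O^*(X_u)\}.$$

Since $O^*$ is determined by the seed, $\mathbb Ee_u=\rho_h+\mathbb EV_h(O^*)$. When $e_u=0$, the target label lies in $K^*_{\pi(u)}\cap B_u$. Thus

$$o_u(K^*)\le e_u,\qquad \Pr_{M_u}\{h(X_u)\notin M_u\}\le e_u+f_u(K^*).$$

Sum the second inequality, apply (15) to $K^*$, and take expectations. Lemmas 4.1 and 4.2 give $\log|\mathcal K|\le C\theta^{-1}d\log^2n$ and $\mathbb EV_h(O^*)\le Cd\log^2n/n$. Together with (16), they bound

$$\frac1n\sum_{u=1}^n\Pr\{h(X_u)\notin M_u\} \tag{17}$$

by the right side of (14).

**The returned function.** The learner stores the seed and $N-1$ further observations. It also draws and stores a uniform index $\tau\in[n]$, the $N$ tags, and a random number for sampling a list. At a query $x$, it inserts $x$ in position $\tau$, runs the experiment up to that round, and returns $M_\tau$.

This computation uses all $N$ inputs but only the bags preceding position $\tau$, so it needs no bag for the query. All randomness is fixed at training time. An independent test input completes an iid sequence, so the expected risk equals (17). □

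*Proof of Theorem 3.1.* Apply Lemma 4.3 and Proposition 4.5 with

$$\beta=\frac{\gamma}{24q\ell^2},\qquad \theta=\frac{\gamma}{16A_0},\qquad \eta=\frac{\gamma}{6q\ell},\qquad n=\lfloor m/3\rfloor.$$

The cases $m<6$ are absorbed in the constant. Take $L$ large enough that $L'\ge q\ell$ and $L/L'\le1+\eta$. Since $(1+\eta)^2\le1+3\eta\le2$ and $3\eta a(\ell-1)\le\gamma/2$, the middle term of (14) is at most

$$(1+3\eta)\,\frac{a(\mathbb E|B|-1)+\gamma/4+4q\ell\rho_h}{4L}\le\frac{a(\mathbb E|B|-1)+\gamma+8q\ell\rho_h}{4L}.$$

Finally, $q=2k$, and $A\le A_0$ makes the remaining constant independent of $L$. □

*Proof of Theorem 3.3.* Take $k=k(H)$ and $a=0$. Apply Lemma 4.4 and Proposition 4.5 with $\eta=1/2$ and $\theta=\beta^{t+1}$. Uniformly over targets and clean laws, the expected risk is at most $9\ell\beta/2+o(1)$ as $n\to\infty$. Choose $\beta$ and then $n$ so that this is at most $\epsilon\delta$, and apply Markov's inequality. □

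## 5 THE COST OF A SHATTERED SUNFLOWER

The hidden-group experiment of Anonymous (2026, Lemma C.2 and Theorem 6.1) can be run inside any class that shatters enough sunflowers.

**Theorem 5.1** (Lower bound at every sample size)**.** *For integers $a,L\ge1$, put*

$$t=\max\{\ell-1,\lceil2L/a\rceil\},\qquad p=(\ell-1)/t.$$

*Fix $0<\epsilon<1$, any finite sample size, and any width-$L$ learner. If $d_{a,t}(H)=\infty$, then*

$$\sup\mathbb ER_h(M)\ge\frac p2,\qquad \sup\Pr\{R_h(M)>\epsilon\}\ge\frac12-\frac\epsilon p, \tag{18}$$

*where the suprema range over targets and clean laws. If $k(H)=\infty$, both suprema equal one.*

*Proof.* Let the sample size be $m$. Choose shattered $(a,t)$-sunflowers at $N$ inputs, and give the inputs equal mass. Independently at each input, select $\ell-1$ distinct petals uniformly and one uniform label from each. These labels and the center form the bag at that input.

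Independently choose $j_*\in[t]$ uniformly. At each input, the target label is the bag's member of petal $j_*$ if there is one, and the center otherwise. By (1), some member of $H$ has this trace. We have defined a finite prior on fixed targets and clean laws.

Condition on the training sample and the learner's randomness. The index $j_*$ and the bags at unseen inputs still have their original joint law. At an unseen input, each of the $at$ petal labels is therefore correct with probability $p/(at)$. Since $at\ge2L$, the returned list omits at least half of these labels.

Let $U$ be the fraction of inputs at which the target is an omitted petal label. Then $R_h(M)\ge U$, and

$$\mathbb EU\ge\Bigl(1-\frac mN\Bigr)\frac p2.$$

Let $Z$ be the fraction of inputs at which the target is a petal label. We have $U\le Z$ and $NZ\sim\mathrm{Bin}(N,p)$, so

$$\mathbb EU\le\epsilon+p\Pr\{U>\epsilon\}+\mathbb E|Z-p|\le\epsilon+p\Pr\{U>\epsilon\}+N^{-1/2}.$$

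Each supremum in (18) is at least its prior average. Letting $N\to\infty$ proves both bounds.

If $k(H)=\infty$, take a $k$-list DS witness on $N$ inputs, with a uniform input law, a uniform target trace, and singleton bags. Even given all other coordinates, an unseen label is uniform on at least $k+1$ values. The average risk is therefore at least $(1-m/N)(1-L/(k+1))$ for large $N$ and $k$. This tends to one as both grow. Since risk is at most one, both suprema equal one. □

## 6 THE WIDTH THRESHOLD FOR EVERY CLASS

The upper and lower bounds meet at the petal number.

**Theorem 6.1** (Width trichotomy)**.** *Every class $H$ falls into exactly one of the following cases. The conclusions hold for every $\ell\ge2$.*

1. *If $k(H)=\infty$, then $W_\ell(H,\epsilon)=\infty$ for all $0<\epsilon<1$.*
2. *If $k(H)<\infty$ and $a(H)=0$, there is an integer $t$, depending only on $H$, such that $W_\ell(H,\epsilon)\le\ell t$ for all $0<\epsilon<1$.*
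3. *If $k(H)<\infty$ and $a=a(H)\ge1$, then*

$$\lim_{\epsilon\to0}\epsilon\,W_\ell(H,\epsilon)=\frac{a(\ell-1)}4. \tag{19}$$

*In the third case, for each $0<\gamma<1$, all sufficiently small $\epsilon$, and $0<\delta\le\gamma/4$,*

$$
m_H^{(\ell,L)}(\epsilon,\delta)=
\begin{cases}
\infty, & L\le(1-\gamma)\dfrac{a(\ell-1)}{4\epsilon},\\[8pt]
O_{H,\ell,\gamma}\!\left(\dfrac1\epsilon\log^2\dfrac1\epsilon\,\log\dfrac2\delta\right), & L\ge(1+\gamma)\dfrac{a(\ell-1)}{4\epsilon}.
\end{cases}\tag{20}
$$

*Proof.* Case 1 is the last assertion of Theorem 5.1. In case 2, definition (2) supplies $t$ with $d_{1,t}(H)<\infty$, and Theorem 3.3 applies.

In case 3, (3) gives $a<k(H)$, and (2) supplies $t$ with $d_{a+1,t}(H)<\infty$. Corollary 3.2 gives the second line of (20).

For the first line, $d_{a,t}(H)=\infty$ for every $t$, so Theorem 5.1 applies. Its parameters satisfy $t\le\ell-1+2L/a$, whence

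$$\frac\epsilon p\le\epsilon+\frac{2\epsilon L}{a(\ell-1)}\le\epsilon+\frac{1-\gamma}2.$$

At every sample size, the worst-case failure probability is thus at least $\gamma/2-\epsilon$. This exceeds $\delta$ whenever $\epsilon+\delta<\gamma/2$. Since $\gamma$ is arbitrary, (20) implies (19). □

The finite bound in (20) is optimal up to the factor $\log^2(1/\epsilon)$, however large $L$ is. To see this, take shattered $(1,2L)$-sunflowers at two inputs, with masses $2\epsilon$ and $1-2\epsilon$. Use singleton bags, a uniform petal label at the first input, and the center at the second. The failure probability is at least $(1-2\epsilon)^m/2$, so $m=\Omega(\epsilon^{-1}\log(1/\delta))$ for $\epsilon,\delta\le1/4$.

**Corollary 6.2** (The worst class)**.** *For fixed $k,\ell\ge2$, as $\epsilon\to0$,*

$$\sup_{H:\ d_{k\mathrm{DS}}(H)<\infty}W_\ell(H,\epsilon)=(1+o(1))\,\frac{(k-1)(\ell-1)}{4\epsilon}.$$

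*Proof.* By (3), Corollary 3.2 applies with $a=k-1$ and $t=1$. Its conditions on width and accuracy are then independent of $H$. The class $\mathcal R_k$ gives the matching lower bound. □

**Corollary 6.3** (Boosting from pairs)**.** *Suppose some width-$L$ learner, at some finite sample size, has worst-case expected risk less than $1/(4L)$ on clean bags of size at most two. Then $H$ is $(\ell,2\ell L)$-learnable for every $\ell\ge2$. No larger constant can replace $1/4$, even if the conclusion allows an arbitrary finite width.*

*Proof.* Theorem 5.1, with bag size two and $a=1$, gives $k(H)<\infty$ and $d_{1,2L}(H)<\infty$. Apply Theorem 3.3.

For sharpness, $\mathcal R_2$ has petal number one, so it is not learnable from pairs at any fixed width. Yet for each $c>1/4$ and all large $L$, Theorem 3.1 gives it worst-case expected risk below $c/L$ from sufficiently many pairs. □

Two finer questions are not settled here. In case 2 we do not identify the least bounded width. For laws with omissions, (5) shows that the clean threshold constant remains valid for expected excess risk as $\rho_h\to0$, but we do not determine the best constant at a fixed positive omission rate.

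## AI-USE STATEMENT

This manuscript, including its proofs, was produced by an AI system. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

The two proofs deferred from the main text appear in the appendices. The imported learning guarantee is stated as Theorem A.1.

## REFERENCES

Noga Alon, Steve Hanneke, Ron Holzman, and Shay Moran. A theory of PAC learnability of partial concept classes. In *62nd IEEE Symposium on Foundations of Computer Science*, pp. 658–671, 2022.

Anonymous. On learning with ambiguous labels. Submission to ICLR 2027, 2026.

Marco Bressan, Nataly Brukhim, Nicolò Cesa-Bianchi, Emmanuel Esposito, Yishay Mansour, Shay Moran, and Maximilian Thiessen. Of dice and games: A theory of generalized boosting. *arXiv:2412.08012*, 2024.

Nataly Brukhim, Amit Daniely, Yishay Mansour, and Shay Moran. Multiclass boosting: Simple and intuitive weak learning criteria. In *Advances in Neural Information Processing Systems*, 2023.

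Moses Charikar and Chirag Pabbaraju. A characterization of list learnability. In *55th ACM Symposium on Theory of Computing*, pp. 1713–1726, 2023.

Paul Erdős and Richard Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35:85–90, 1960.

Anna C. Gilbert, Martin J. Strauss, Joel A. Tropp, and Roman Vershynin. One sketch for all: Fast algorithms for compressed sensing. In *39th ACM Symposium on Theory of Computing*, 2007.

Steve Hanneke, Farnam Mansouri, Alireza F. Pour, Amirreza Shaeiri, and Kun Wang. PAC learning with multiple correct answers. *arXiv:2611.05133*, 2026.

Lunjia Hu and Charlotte Peale. Comparative learning: A sample complexity theory for two hypothesis classes. In *14th Innovations in Theoretical Computer Science Conference*, 2023.

Nirmit Joshi, Gene Li, Siddharth Bhandari, Shiva Kasiviswanathan, Cong Ma, and Nathan Srebro. Learning to answer from correct demonstrations. In *International Conference on Learning Representations*, 2026.

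Chirag Pabbaraju. The optimal sample complexity of multiclass and list learning. *arXiv:2604.24749v4*, 2026.

## A THE SEED FAMILY

**Theorem A.1** (Pabbaraju, 2026, Corollary A.1 and Remark 4)**.** *If $s=d_{k\mathrm{DS}}(H)<\infty$, there is a deterministic width-$k$ learner that, for every realizable exact-label distribution and $\epsilon,\delta\in(0,1)$, has risk at most $\epsilon$ with probability at least $1-\delta$ from $O(k(s+\log(2/\delta))/\epsilon)$ examples. The label space may be infinite.*

*Proof of Lemma 4.1.* Taking $\epsilon=\delta=1/8$ gives a deterministic rule with expected risk at most $1/4$ from $m_0\le Cd$ exact examples. Extend it arbitrarily, with width $k$, to unrealizable samples.

We convert this rule into a decoder by the usual minimax and voting argument (Charikar & Pabbaraju, 2023). Consider a nonempty realizable sample of at most $n$ examples. Every distribution on its examples is realizable. Finite minimax therefore gives a distribution on ordered $m_0$-subsamples, with repetition, under which the rule omits each sample label with probability at most $1/4$.

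Draw $T=\lceil8\log(2n)\rceil$ such subsamples independently. By Hoeffding's inequality, a given sample label is omitted by at least half the resulting lists with probability at most $e^{-T/8}\le1/(2n)$. Hence some choice puts every sample label in more than half the lists.

Put $r=Tm_0$. The decoder splits a sequence of $r$ labeled examples into $T$ blocks, applies the rule to each, and returns the labels appearing in more than half the lists. Its width is at most $2k=q$. Every nonempty realizable sample of size at most $n$ is covered by the decoding of some sequence of its own examples.

Let $\mathcal O$ contain the empty list function and the decodings of all length-$r$ sequences of pairs $(x_i,y)$, where $(x_i,B_i)$ is a seed observation and $y\in B_i$. Then $|\mathcal O|\le1+(\ell n)^r$, which gives the size bound.

Fix $h$. Apply the covering property to the seed observations whose bags contain the target. If there are none, use the empty function. In either case some member of $\mathcal O$ has no seed observation with $h(x_i)\in B_i\setminus O(x_i)$. This member is either empty or is decoded from true labels at one of the $n^r$ sequences of seed positions.

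For a fixed sequence of positions, condition on its observations and decode their true labels. If the resulting function has $V_h(O)>\alpha$, the other observations all avoid this event with probability at most $e^{-\alpha(n-r)}$. The same bound holds for the empty function. Thus, for $n\ge2r$,

$$\Pr\Bigl\{\min_{O\in\mathcal O}V_h(O)>\alpha\Bigr\}\le(n^r+1)e^{-\alpha n/2}.$$

Integration gives $\mathbb E\min_OV_h(O)\le2(2+r\log n)/n$. When $n<2r$, this bound exceeds one and holds trivially. Finally, $r\le Cd\log n$. □

## B HIGH CONFIDENCE WITHOUT LOSING THE CONSTANT

A majority vote would lose a constant factor in width or risk. We instead average several predictors and round the average with only an additive loss.

**Lemma B.1.** *Let $M_1,\dots,M_T$ be fixed functions of width $L\ge\ell$. From $n$ clean observations one can construct a width-$L$ function $M$ such that, with probability at least $1-\delta$,*

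$$R_h(M)\le\frac1T\sum_{j=1}^TR_h(M_j)+\frac{\log(1/\delta)}n.$$

*Proof.* At each observed input, return its first observed bag. At every other input $x$, return $M_{j(x)}(x)$, where the indices $j(x)$ are independent, uniform, and fixed at training time.

Let $\mu_x$ be the mass of $x$, let $p_x$ be the fraction of the $M_j$ that omit $h(x)$, and put $I_x=\mathbf 1\{h(x)\notin M(x)\}$. For every finite $F\subseteq X$,

$$\mathbb E\prod_{x\in F}I_x=\Bigl(1-\sum_{x\in F}\mu_x\Bigr)^n\prod_{x\in F}p_x\le\prod_{x\in F}p_xe^{-n\mu_x}.$$

Expanding the following product into nonnegative terms therefore gives

$$\mathbb Ee^{nR_h(M)}=\mathbb E\prod_x\bigl(1+I_x(e^{n\mu_x}-1)\bigr)\le\prod_x\bigl(1+p_x(1-e^{-n\mu_x})\bigr)\le\exp\Bigl(n\sum_x\mu_xp_x\Bigr).$$

The last sum is the average risk of the $M_j$. Markov's inequality completes the proof. □

*Proof of Corollary 3.2.* Put $c=a(\ell-1)/4$ and

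$$L_1=\lfloor(1+\gamma/2)c/\epsilon\rfloor,\qquad L_2=\lfloor\gamma c/(4\epsilon)\rfloor.$$

Then $L_1+2L_2\le L$. As $\epsilon\to0$, we have $c/(\epsilon L_1)\to1/(1+\gamma/2)\le1-\gamma/3$ and $c/(\epsilon L_2)\to4/\gamma$. Apply Theorem 3.1 with $\gamma/100$ in place of $\gamma$. For $\epsilon\le1/C$, it gives learners of widths $L_1$ and $L_2$ whose expected risks on clean laws are at most

$$(1-\gamma/4)\epsilon\qquad\text{and}\qquad5\epsilon/\gamma,$$

respectively. Each uses at most $Cd\epsilon^{-1}\log^2(d/\epsilon)$ observations. We may also assume $L\ge\ell$.

Run the second learner $T$ times independently, and let $F(x)$ contain the labels appearing in more than half its lists. Then $F$ has width at most $2L_2$. Each run has risk above $40\epsilon/\gamma$ with probability at most $1/8$. Except with probability $e^{-T/32}$, at most $T/4$ runs do so. A label omitted by $F$ is then omitted by at least $T/4$ of the remaining runs, so $R_h(F)\le160\epsilon/\gamma$.

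Now run the first learner $T$ times on fresh data, and add $F$ to every output. Conditional on the preceding event and on $F$, the resulting width-$L$ functions have independent risks in $[0,160\epsilon/\gamma]$, with means at most $(1-\gamma/4)\epsilon$. By Hoeffding's inequality, their average risk is at most $(1-\gamma/8)\epsilon$, except with probability $\exp(-2T\gamma^4/1280^2)$.

Choose $T=O(\gamma^{-4}\log(2/\delta))$ so that each of these two failure probabilities is at most $\delta/3$. Finally, apply Lemma B.1 with failure probability $\delta/3$ and $\lceil8\log(3/\delta)/(\gamma\epsilon)\rceil$ fresh observations. The returned function has risk at most $\epsilon$ with probability at least $1-\delta$, and the total sample size satisfies the stated bound. □
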